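# THE ADJUSTED NORMAL OPERATOR AND THE ARONSSON EQUATION FOR QUASICONVEX HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H:\mathbb R^n\to\mathbb R$ be lower semicontinuous and quasiconvex, with sublevel sets that are bounded and, above the minimal value, have nonempty interior. We write the Aronsson equation of $H$ by means of the normal operator to the adjusted sublevel sets, and prove that its viscosity solutions are absolute minimizers of $\operatorname{ess\,sup}H(Du)$. No convexity, differentiability or continuity of $H$ is required, and flat parts are allowed. The converse holds when there is no flat part. The proof rests on cyclic quasimonotonicity, and the result is false for the normal operator to the strict sublevel sets. The Dirichlet problem on a bounded open set has a solution for all continuous data. This solution is unique if $\arg\min H$ has empty interior and the sublevel sets form a family of $\sigma$-finite length.

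**Key words.** Quasiconvexity, normal operator, adjusted sublevel set, absolute minimizer, Aronsson equation.

**AMS subject classifications.** Primary: 49K20, 49J52; Secondary: 26B25, 35D40, 35J70.

## 1. Introduction

Let $H:\mathbb R^n\to\mathbb R$ be quasiconvex. The basic problem of the calculus of variations in $L^\infty$ is the quasiconvex program of minimizing $\operatorname{ess\,sup}H(Du)$ among functions with given boundary values. Following Aronsson [3], one looks for *absolute minimizers*, which are optimal on every subdomain. For smooth $H$ the associated optimality condition is the Aronsson equation
$$\langle D^2u\,DH(Du),DH(Du)\rangle=0 .$$
The purpose of this paper is to give a form of this equation that is sufficient for optimality without convexity or smoothness of $H$.

Necessity was established under various assumptions in [5], [12] and [2]. Sufficiency was proved by Jensen [14] for the Euclidean norm and by Gariepy, Wang and Yu [13] for $C^2$ Hamiltonians. Nonsmooth norms were studied in [11], [16], and by Morfe [15], whose argument relies on positive homogeneity. For general convex $H$, sufficiency was posed as an open problem by Armstrong, Crandall, Julin and Smart [2].

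The equation involves only the direction of $DH$, so it is natural to replace $DH$ by a normal cone to a sublevel set, as in Borde and Crouzeix [6]. If $H$ has flat parts, there are several candidates. The normal operator $N$ to the sublevel sets vanishes inside a flat part. The normal operator $N^<$ to the strict sublevel sets need not be quasimonotone. Aussel and Hadjisavvas [4] introduced the intermediate operator $N^a$ to the *adjusted* sublevel sets. They showed that it is cyclically quasimonotone and, under an interiority assumption, nontrivial and cone upper semicontinuous away from the minimizers. They also used it to obtain sufficient optimality conditions for quasiconvex programs.

We show that $N^a$ plays the same role for problems in $L^\infty$. Our only assumptions are that $H$ is lower semicontinuous and quasiconvex, and that its sublevel sets above the minimal value are convex bodies. Every viscosity solution of
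$$\langle D^2u\,a,a\rangle=0,\qquad a\in N^a(Du)\setminus\{0\},$$
is then an absolute minimizer, and the converse holds if $H$ has no flat part. This includes the convex case of [2], but also Hamiltonians that are at once nonconvex, nonsmooth and discontinuous. The choice of operator matters: the sufficient condition of [4, Proposition 4.1] holds for $N^<$ as well as for $N^a$, whereas ours fails for $N^<$.

Section 2 contains the definitions and this counterexample. In section 3 we prove the central result, a comparison principle with cones for cyclically quasimonotone operators. In section 4 we deduce the characterization of the solutions and apply it to the Dirichlet problem. Uniqueness for that problem is obtained only under two further assumptions, which allow flat parts above the minimal value.

## 2. Definitions and basic properties

We denote by $|\cdot|$ the Euclidean norm, by $\overline B$ the closed unit ball, and by $\overline B(S,\rho)$ the set of points at distance at most $\rho$ from $S$. The set $\Omega\subseteq\mathbb R^n$ is open, and $V\Subset\Omega$ means that $V$ is nonempty and open, with compact closure in $\Omega$. A *convex body* is a compact convex set $K$ with nonempty interior. Its support function is $h_K(x)=\max_{p\in K}\langle p,x\rangle$.

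Put $S_\lambda=\{H\le\lambda\}$ and $S^<_\lambda=\{H<\lambda\}$. Throughout the paper we assume:

**(H)** $H:\mathbb R^n\to\mathbb R$ is lower semicontinuous and quasiconvex, every $S_\lambda$ is bounded, and $\operatorname{int}S_\lambda\ne\emptyset$ for $\lambda>\min H$.

We say that $H$ has *no flat part* if $S_\lambda=\overline{S^<_\lambda}$ for all $\lambda>\min H$. For $\lambda>\min H$ and $\rho\ge0$ let
$$S_{\lambda,\rho}=S_\lambda\cap\overline B(S^<_\lambda,\rho).$$
The *adjusted sublevel set* [4] at $p\notin\arg\min H$ is $S^a(p)=S_{H(p),\rho_p}$, where $\rho_p=\operatorname{dist}(p,S^<_{H(p)})$. At a minimizer it is $\arg\min H$. The cones $N(p)\subseteq N^a(p)\subseteq N^<(p)$ consist of the vectors $a$ such that $\langle a,q-p\rangle\le0$ for all $q$ in $S_{H(p)}$, $S^a(p)$ and $S^<_{H(p)}$, respectively.

We first label the adjusted sublevel sets by their volume. A closely related way of removing flat parts appears in [1].

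**Proposition 2.1.** *The sets $S_{\lambda,\rho}$, together with $\arg\min H$, form an increasing family $(K_t)_{t\ge t_0}$ with $\operatorname{vol}K_t=t$ and $K_{t_0}=\arg\min H$. This family is continuous for the Hausdorff distance, and every bounded set lies in some $K_t$. The set $S^a(p)$ is the smallest $K_t$ containing $p$.*

*Proof.* The sets are nested, since $S_\lambda\subseteq S_{\mu,0}$ for $\lambda<\mu$. Each $S_{\lambda,\rho}$ is a convex body, so it has no proper compact convex subset of the same volume. By quasiconvexity, $H$ is bounded above on every cube.

Given $t>t_0=\operatorname{vol}(\arg\min H)$, let $\lambda$ be the least number with $\operatorname{vol}S_\lambda\ge t$. Then $\lambda>\min H$ and $\operatorname{vol}S_{\lambda,0}\le t$. The volume of $S_{\lambda,\rho}$ is continuous in $\rho$, and $S_{\lambda,\rho}=S_\lambda$ for large $\rho$. Hence the value $t$ is attained.

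For $t>t_0$, both $\bigcap_{s>t}K_s$ and the closure of $\bigcup_{s<t}K_s$ have volume $t$, so they equal $K_t$. The argument for the intersection also applies at $t_0$ if $t_0>0$. If $t_0=0$, that intersection lies in every $S_\lambda$ with $\lambda>\min H$. This proves continuity.

Finally, if $p\in S_{\lambda,\rho}$, then either $H(p)<\lambda$, or $H(p)=\lambda$ and $\rho_p\le\rho$. In both cases $S^a(p)\subseteq S_{\lambda,\rho}$. □

Thus the $K_t$ are the sublevel sets of the *adjusted Hamiltonian*
$$H^a(p)=\operatorname{vol}S^a(p).$$
They include all nonempty sublevel sets of $H$, and there are no others if $H$ has no flat part. We write $h_t=h_{K_t}$.

An operator $T:\mathbb R^n\to2^{\mathbb R^n}$ is *cyclically quasimonotone* if its graph contains no finite cycle with $\langle a_i,p_{i+1}-p_i\rangle>0$ for all $i$. Equivalently, every nonempty finite family $(p_i,a_i)$ in its graph has an index $i$ such that
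$$\langle a_i,p_l-p_i\rangle\le0\quad\text{for all }l.\tag{2.1}$$
The operator $N^a$ has this property [4, Proposition 3.3]: take $i$ with $H^a(p_i)$ largest.

Let $K$ be a convex body. A function $u$ is *$K$-Lipschitz* in an open set $V$ if $u(y)-u(x)\le h_K(y-x)$ whenever $[x,y]\subseteq V$. This holds exactly when $u$ is locally Lipschitz and $Du\in K$ a.e. in $V$.

**Definition 2.2.** *Let $u\in C(\Omega)$.*

*i) $u$ is $K$-minimal if it is $K$-Lipschitz in every $V\Subset\Omega$ for which some $v\in C(\overline V)$ is $K$-Lipschitz in $V$ and equal to $u$ on $\partial V$.*

*ii) $u$ is an absolute minimizer for $H$ if it is locally Lipschitz and $S_\lambda$-minimal for all $\lambda>\min H$.*

*iii) $u$ compares with $K$-cones from above if, for all $V\Subset\Omega$ and $z\notin V$,*
$$\max_{\overline V}\big(u-h_K(\cdot-z)\big)=\max_{\partial V}\big(u-h_K(\cdot-z)\big).$$
*It compares with $K$-cones from below if $-u$ compares with $(-K)$-cones from above.*

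Condition ii) is the usual requirement that $\operatorname{ess\,sup}_VH(Du)\le\operatorname{ess\,sup}_VH(Dv)$ whenever $v=u$ on $\partial V$. Conditions i) and iii) are unchanged when $(u,K)$ is replaced by $(u-\langle q,\cdot\rangle,K-q)$. We may therefore assume $0\in\operatorname{int}K$ when convenient.

The next equivalence goes back to Crandall, Evans and Gariepy [10]; see also [2], [8], [13]. We need it for one body at a time, so we give a proof.

**Proposition 2.3.** *A function $u\in C(\Omega)$ is $K$-minimal if and only if it compares with $K$-cones from above and from below.*

The proof uses the following lemma.

**Lemma 2.4.** *Let $u$ compare with $K$-cones from above, let $x\in V\Subset\Omega$, and suppose that $u$ is not $K$-Lipschitz in any neighborhood of $x$. For each $\varepsilon>0$ there is a polygonal path $\gamma$ from $x$ to $\partial V$, lying in $V$ except for its endpoint, such that*
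$$u(\gamma(\sigma))>u(x)-\varepsilon+\int_0^\sigma h_K(\dot\gamma)\quad\text{for all }\sigma .$$

*Proof.* Assume $h=h_K\ge\kappa|\cdot|$ with $\kappa>0$. There are $x_0,x_1$ arbitrarily close to $x$ with $u(x_1)-u(x_0)>h(x_1-x_0)$. Put $c=u(x_0)-\varepsilon/2$. Call a polygonal path in $V$ starting at $x_0$ *admissible* if $u(\gamma(\sigma))>c+\int_0^\sigma h(\dot\gamma)$ for all $\sigma$, and let $R$ be the set of endpoints of such paths. If $x_0,x_1$ are close enough to $x$, then $[x_0,x_1]$ is admissible. It then suffices to show that $\overline R$ meets $\partial V$, since the required path is obtained by adding a short segment at each end.

Suppose that $\overline R\subseteq V$. For $y\in R$ let $\psi(y)=c+\inf\int h(\dot\gamma)$, the infimum being over admissible paths ending at $y$. An almost optimal path can be prolonged by any segment whose length is small in terms of $u(y)-\psi(y)>0$. Consequently $R$ is open, $\psi$ is $K$-Lipschitz in $R$, and $u-\psi$ tends to $0$ at $\partial R$. Since $(u-\psi)(x_1)>(u-\psi)(x_0)$, the maximum $\mu$ of $u-\psi$ is attained on a compact set $E\subseteq R\setminus\{x_0\}$.

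Call a segment $[z,y]\subseteq R$ an *entry* if
$$z\ne y,\qquad [z,y]\cap E=\{y\},\qquad \psi(y)=\psi(z)+h(y-z).$$
Entries exist. Indeed, let $y$ minimize $\psi$ on $E$, and let $z$ be a cluster point of the points where almost optimal paths cross a small sphere around $y$. Let $\psi^*$ be the supremum of $\psi(y)$ over all entries, and choose $d>0$ with $\overline B(E,2d)\subseteq R$. An entry can be shortened by moving $z$ toward $y$, so there is one with $\psi(z)>\psi^*-\kappa d$. In particular $|y-z|<d$. Put
$$C=\psi(z)+h(\cdot-z),\qquad E'=\{y'\in E:[z,y']\subseteq R,\ \psi(y')=C(y')\}.$$

If $y'\in E'$, then $\psi=C$ on $[z,y']$. A point $w\notin E$ of this segment is the beginning of an entry, so $\psi(w)\le\psi^*$ and $|w-z|<d$. Hence $[z,y']\subseteq\overline B(E,2d)$. It follows that $E'$ is compact and that $[z,w]\subseteq R$ for all $w$ near $E'$. For such $w$,
$$u(w)\le\mu+\psi(w)\le\mu+C(w),$$
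with equality throughout exactly when $w\in E'$. Since $y\in E'$ and $z\notin E'$, comparison with cones fails on a small neighborhood of $E'$, a contradiction. □

*Proof of Proposition 2.3.* Let $u$ be $K$-minimal. Suppose that $u\le C:=c+h_K(\cdot-z)$ on $\partial V$, with $z\notin V$, and that $W=\{x\in V:u(x)>C(x)\}$ is nonempty. Since $u=C$ on $\partial W$, the function $u$ is $K$-Lipschitz in $W$. Given $x\in W$, let $y$ be the point of $[z,x]\setminus W$ closest to $x$. Then $u(x)\le u(y)+h_K(x-y)=C(x)$, which is absurd. Comparison from below is symmetric.

Conversely, let $V,v$ be as in Definition 2.2 i). Let $\Sigma$ be the relatively closed set of points of $V$ near which $u$ is not $K$-Lipschitz. Along the path of Lemma 2.4, $v$ increases by at most $\int h_K(\dot\gamma)$. Hence $u\le v$ on $\Sigma$, and by symmetry $u=v$ on $\Sigma$.

Let $[x,y]\subseteq V$. If this segment misses $\Sigma$, then $u(y)-u(x)\le h_K(y-x)$. Otherwise, cut it at its first and last points in $\Sigma$. The inequality holds on the two outer pieces, and on the middle piece $u$ and $v$ have the same increment. □

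We now define the equation
$$\langle D^2u\,a,a\rangle=0,\qquad a\in T(Du)\setminus\{0\}.\tag{$A_T$}$$

**Definition 2.5.** *A function $u\in C(\Omega)$ is a subsolution of $(A_T)$ off a set $K$ if the following holds. Whenever $\varphi$ is $C^2$, $u-\varphi$ has a local maximum at $x$, and $D\varphi(x)\notin K$, there is $a\in T(D\varphi(x))\setminus\{0\}$ with*
$$\langle D^2\varphi(x)a,a\rangle\ge0 .$$
*Supersolutions are defined with local minima and the reverse inequality, and a solution is both. If $K$ is not mentioned, then $K=\arg\min H$.*

For convex $H$ and $T=N^a$ this is the notion of solution used in [2], because $N^a(p)=\mathbb R_+\partial H(p)$ outside $\arg\min H$. Statements about supersolutions follow from those about subsolutions by passing to $-u$, $-K$ and $p\mapsto-T(-p)$.

The operator $N$ is unsuitable: an affine function whose slope lies inside a flat part does not solve $(A_N)$. The operator $N^<$ admits too many solutions.

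**Example 2.6.** On $\mathbb R^3$ let $H(p)=\|p\|_\infty$ if $\|p\|_\infty\le1$, and $H(p)=\lceil\|p\|_\infty\rceil$ otherwise. Then (H) holds. With $s^\pm=\max\{\pm s,0\}$, define on $(-1,1)^3$
$$u(x)=2x_1+2x_2+x_3-x_1^-x_2^--x_1^+-x_2^+ .$$
Suppose that $u-\varphi$ has a local extremum at $x$, and let $p=D\varphi(x)$. Then $p_3=1$ and $1\le p_1,p_2<3$.

If $\|p\|_\infty\le2$, then $e_3\in N^<(p)$, and $u$ is affine in $x_3$. If $p_1>2$, then $x_2<0$, so near $x$ the function $u$ is affine in $x_2$ with slope at least $2$. Thus $p_2\ge2$ and $e_2\in N^<(p)$. The case $p_2>2$ is symmetric. Hence $u$ solves $(A_{N^<})$.

Now take $K=S_2=[-2,2]^3$ and $z=(-\frac12,-\frac12,0)$. The maximum of $u-h_K(\cdot-z)$ is attained exactly on the compact set
$$\{x:\ x_3=0,\ x_1x_2=0,\ -\tfrac12\le x_1,x_2\le0\},$$
which does not contain $z$. By Proposition 2.3, $u$ is not an absolute minimizer. Note that $e_2\in N^<(3,2,1)$ and $e_1\in N^<(2,3,1)$ violate (2.1). This is the defect of $N^<$ exhibited in [4, Example 2.1].

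## 3. Comparison with cones

In this section we show that cyclic quasimonotonicity excludes the behavior of Example 2.6. No regularity of the operator or of the body is assumed.

**Theorem 3.1.** *Let $K\subseteq\mathbb R^n$ be a convex body and let $T$ be a cyclically quasimonotone operator such that*
$$h_K(a)\le\langle p,a\rangle\quad\text{for all }p\notin K,\ a\in T(p).\tag{3.1}$$
*Then every subsolution of $(A_T)$ off $K$ compares with $K$-cones from above.*

Before the proof we establish a lemma on convex functions. It provides one point at which the function is touched from above by a sequence of quadratics, each adapted to the shape of $K$ at a different scale. The argument applies the Alexandrov–Bakelman–Pucci estimate for sliding test functions (see [17]) to a logarithmic Laplace transform, of the kind used for the entropic barrier [7].

**Lemma 3.2.** *Let $K$ be a convex body and $h=h_K$. Let $f$ be convex and $K$-Lipschitz in an open ball. Then $f$ has a point of differentiability $\bar z$ with the following property. Put*
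$$p=Df(\bar z),\qquad \mathcal N=\{a:h(a)=\langle p,a\rangle\},\qquad L=\operatorname{span}\mathcal N .$$
*There are constants $A,M,r>0$, numbers $\eta_j\downarrow0$ and norms $|\cdot|_j$ given by inner products $\langle\cdot,\cdot\rangle_j$, such that:*

*i) $f(\bar z+z)\le f(\bar z)+\langle p,z\rangle+A\eta_j|z|_j^2$ whenever $|z|_j\le r$;*

*ii) $|a|\le|a|_j\le\sqrt n\max\{|a|,\ (h(a)-\langle p,a\rangle)/\eta_j\}$ for all $a$;*

*iii) $|z|_j\le M|z|$ for $z\in L$, and every cluster point of a sequence $(z_j)$ with $\sup_j|z_j|_j<\infty$ belongs to $L$.*

*Proof.* Fix $\eta>0$ and let
$$F(p)=\eta\log\int_{\overline B}e^{(\langle p,a\rangle-h(a))/\eta}\,da .$$
Let $\mu_p$ be the probability measure on $\overline B$ with density proportional to the integrand. The function $F$ is smooth and convex. Its gradient $DF(p)$ is the mean of $\mu_p$, so $|DF|\le1$. With $X(a)=\langle\xi,a-DF(p)\rangle/\eta$ we have
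$$\Delta(p,\xi):=F(p+\xi)-F(p)-\langle DF(p),\xi\rangle=\eta\log\int e^X\,d\mu_p .$$

For $p\in K$, the function $\omega=(h-\langle p,\cdot\rangle)/\eta$ is nonnegative and sublinear. Let $Q=\overline B\cap\{\omega\le1\}$. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{co}(Q\cup-Q)$, and let $\|\xi\|_*=\max_{a\in Q}|\langle\xi,a\rangle|$ be its dual. We claim that
$$\Delta(p,\xi)\ge c\min\{\|\xi\|_*^2/\eta,\ \|\xi\|_*\},\tag{3.2}$$
where $c\in(0,1)$ depends only on $n$.

Since $\overline B\cap\{\omega\le s\}\subseteq sQ$ for $s\ge1$, we have $\int_{\overline B}e^{-\omega}\le(1+n!)\operatorname{vol}Q$. Let $a_0$ maximize $|X|$ on $Q$. As $0\in Q$, we have $|X(a_0)|\ge\|\xi\|_*/(2\eta)$. Hence $|X|\ge\|\xi\|_*/(4\eta)$ on the set $\frac34a_0+\frac14Q$, whose $\mu_p$-measure is at least $4^{-n}e^{-1}/(1+n!)$. Now
$$\int e^X\,d\mu_p=1+\int(e^X-1-X)\,d\mu_p .$$
The last integrand is nonnegative, and it is at least $s^2/3$ where $|X|\ge s$, for $0\le s\le1$. This proves (3.2) for $\|\xi\|_*\le\eta$. The other case follows from the convexity of $\Delta(p,\cdot)$.

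Translate so that the given ball contains $\overline B(0,4R)$ for some $R>0$, and put
$$g(q)=\max_{|z|\le3R}\big(\langle q,z\rangle-f(z)\big).$$
Let $Z_\eta$ be the compact set of points $z\in\overline B(0,2R)$ for which some $p\in K$ satisfies
$$g(p+\xi)\ge g(p)+\langle z,\xi\rangle+R\,\Delta(p,\xi)\quad\text{for all }\xi.\tag{3.3}$$
For $|z|\le 2R$, inequality (3.3) implies $z\in\partial g(p)$, and thus $p\in\partial f(z)\subseteq K$. We show that
$$\operatorname{vol}Z_\eta\ge\operatorname{vol}B(0,R).\tag{3.4}$$

Suppose first that $f$ is smooth. For $|w|<R$ the function $g-RF-\langle w,\cdot\rangle$ is coercive. At a minimizer $p$, (3.3) holds with $z=w+R\,DF(p)$. Therefore the image of $Z_\eta$ under the map $z\mapsto z-R\,DF(Df(z))$ contains $B(0,R)$.

Let $z\in Z_\eta$, $P=D^2f(z)$ and $G=D^2F(Df(z))$. Both matrices are positive semidefinite. Taking $p+\xi=Df(z+sv)$ in (3.3) and expanding to second order in $s$ gives $R\,PGP\le P$. Hence the eigenvalues of $R\,P^{1/2}GP^{1/2}$, which are those of $R\,GP$, lie in $[0,1]$. So does the Jacobian $\det(I-R\,GP)$, and the area formula gives (3.4).

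For general $f$, apply this to a sequence of mollifications. The corresponding functions $g$ converge uniformly. A point lying in infinitely many of the corresponding sets thus belongs to $Z_\eta$, and (3.4) follows from Fatou's lemma.

By (3.4) and Fatou's lemma again, some $\bar z$ belongs to $Z_{\eta_j}$ for a sequence $\eta_j\downarrow0$. For $\eta=\eta_j$ and $\|z\|\le cR$, conjugating (3.3) and using (3.2) gives
$$f(\bar z+z)-f(\bar z)-\langle p,z\rangle\le\sup_\xi\big(\langle\xi,z\rangle-R\Delta(p,\xi)\big)\le\frac{\eta\|z\|^2}{4cR}.$$
In particular $f$ is differentiable at $\bar z$, and $p=Df(\bar z)$ does not depend on $j$.

John's theorem gives an inner product norm with $\|\cdot\|\le|\cdot|_j\le\sqrt n\,\|\cdot\|$. This proves i), and ii) follows from the definition of $Q$. As $j\to\infty$, the sets $Q$ decrease to $\mathcal N\cap\overline B$. Their symmetric convex hulls therefore decrease to a neighborhood of $0$ in $L$, which gives iii). □

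*Proof of Theorem 3.1.* We use induction on $n$. Assume $0\in\operatorname{int}K$ and write $h=h_K$. Suppose that comparison fails for a subsolution $u$, a set $V\Subset\Omega$ and a vertex $z_0\notin V$. Define on $\mathbb R^n$
$$f(z)=\max_{y\in\overline V}\big(u(y)-h(y-z)\big),\qquad f_0(z)=\max_{y\in\partial V}\big(u(y)-h(y-z)\big).$$
Both functions are $K$-Lipschitz and bounded above. Moreover $f\ge u$ on $\overline V$ and $f_0\ge u$ on $\partial V$. The open set
$$U=\{f>f_0\}\setminus\{z\in\overline V:f(z)=u(z)\}$$
contains $z_0$.

*Step 1: $f$ is convex on every segment contained in $U$.* Suppose not. In suitable coordinates $x=(x_1,x')$ there are a compact segment $J\times\{0\}\subseteq U$ and a number $q$ such that
$$\mu=\max_{s\in J}\big(f(s,0)-qs\big)$$
is attained at neither endpoint of $J$. Since $f$ is $K$-Lipschitz,
$$-h(-e_1)<q<h(e_1).\tag{3.5}$$
Hence $K'=\{p':(q,p')\in K\}$ is a convex body in $\mathbb R^{n-1}$. Its support function is $h'(x')=\min_s\big(h(s,x')-qs\big)$.

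The function $\Phi(y,s)=u(y)-h(y_1-s,y')-qs$ is concave in $s$, and its maximum on $\overline V\times J$ is $\mu$. This maximum is not attained where $y\in\partial V$, where $s\in\partial J$, or where $y=(s,0)$. Choose $c<\mu$ larger than all values of $\Phi$ on these three compact sets. Put
$$m(y)=\max_{s\in J}\Phi(y,s),\qquad W=\{y\in\overline V:m(y)\ge c\}\subseteq V.$$
For $y\in W$, the maximum over $J$ is interior. By concavity it is a maximum over $\mathbb R$, so
$$m(y)=u(y)-qy_1-h'(y').$$
Also $y'\ne0$. Otherwise (3.5) would make $s=y_1$ the only maximizer, which the choice of $c$ excludes. If $n=1$ this is already a contradiction.

For $n\ge2$, let $\Omega'$ be the projection onto $\mathbb R^{n-1}$ of the open set $\{m>c\}$. Define on $\Omega'$
$$u'(y')=\max\{u(y)-qy_1:\ (y_1,y')\in W\}.$$
The maximizers lie in $\{m>c\}$, so $u'$ is continuous. Let $T'(p')=\{a':(a_1,a')\in T(q,p')\}$. This operator is cyclically quasimonotone and satisfies (3.1) for $K'$.

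If $u'-\varphi$ has a local maximum at $y'$, then $u-qx_1-\varphi(x')$ has one at a corresponding maximizer $y$. By (3.1) and (3.5), a nonzero $a\in T(q,p')$ with $p'\notin K'$ has $a'\neq0$. Therefore $u'$ is a subsolution of $(A_{T'})$ off $K'$. But $u'$ violates comparison with the cone $h'$ on the set $\{u'-h'>(c+\mu)/2\}\Subset\Omega'$, which does not contain $0$. This contradicts the induction hypothesis.

*Step 2: every normal ray meets the contact set.* Apply Lemma 3.2 to $f$ on a ball contained in $U$, and translate so that $\bar z=0$. We keep the notation of the lemma and put $\ell=f(0)+\langle p,\cdot\rangle$.

Let $y$ attain the maximum defining $f(0)$. Then $y\ne0$, and $f(sy)\ge f(0)+sh(y)$ for $0\le s\le1$. So $y\in\mathcal N$, and $\mathcal N\ne\{0\}$.

Let $b\in\mathcal N$ be a unit vector, and let $\tau_b=\sup\{\tau:[0,\tau b]\subseteq U\}$. On $[0,\tau_b)$ the function $\tau\mapsto f(\tau b)$ is convex. Its initial slope is $h(b)$, and its slope never exceeds $h(b)$. It therefore equals $\ell(\tau b)$. Since $h(b)>0$ and $f$ is bounded above, $\tau_b$ is finite. Furthermore,
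$$f_0(\tau_bb)\le f_0(0)+\tau_bh(b)<f(\tau_bb).$$
As $\tau_bb\notin U$, we conclude that
$$\tau_bb\in V,\qquad u(\tau_bb)=\ell(\tau_bb).\tag{3.6}$$
In particular $\tau_b\le\bar\tau:=\max_{y\in\overline V}|y|$.

*Step 3: a test function along each normal ray.* Since $0\in U$, we can decrease $r$ and find $\beta>0$ such that $f_0\le\ell-\beta$ on $\overline B(0,r)$ and $u\le\ell-\beta$ on $\overline V\cap\overline B(0,r)$. We also require $8\sqrt n\,Ar\le1$. Fix $\delta>0$ and $\Lambda$ such that
$$2\delta\le Ar^2,\qquad \frac1{2\delta}\ge72nA+1,\qquad \Lambda=\frac{4AM^2\bar\tau}{\delta}.$$

Given a unit vector $b\in\mathcal N$, write $y=\tau b+z$, where $z=\pi y$ is the orthogonal projection of $y$ onto $b^\perp$. Let $y\in\overline V$ with $\tau\ge0$ and $|z|_j\le r$. From $u(y)\le f(z)+\tau h(b)$, and its analogue for $f_0$, we get
$$u(y)\le\ell(y)+A\eta_j|z|_j^2,\tag{3.7}$$
$$u(y)\le\ell(y)-\beta\quad\text{if }y\in\partial V\text{ or }\tau=0.\tag{3.8}$$

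By (3.6), the compact set
$$E=\{y\in\overline V\cap L:\ \tau\ge0,\ |z|\le r,\ u(y)\ge\ell(y)\}$$
contains $\tau_bb$. Let $y_*=\tau_*b+z_*$ minimize $\tau+\Lambda|z|^2$ on $E$, and put
$$\rho(y)=\tau+\Lambda|z|^2-\tau_*-\Lambda|z_*|^2 .$$
Then $\rho\ge0$ on $E$. Also $z_*\in L$ and $\Lambda|z_*|^2\le\bar\tau$, so $2A|z_*|_j^2\le\delta/2$.

Let $\chi(s)=s-s^2/(4\delta)$. On $[-\delta,\delta]$ we have $\frac12\le\chi'\le\frac32$, and $\chi$ increases from $-5\delta/4$ to $3\delta/4$. For a parameter $\theta\ge1$ define
$$\varphi(y)=\ell(y)+\eta_j\big(2A|z|_j^2+\chi(\theta\rho(y))\big),$$
$$Y=\{y\in\overline V:\ \tau\ge0,\ |z|_j\le r,\ |\theta\rho(y)|\le\delta\}.$$
We claim that, for fixed $b,\theta$ and all large $j$, the function $\Psi=(u-\varphi)/\eta_j$ attains its maximum over $Y$ at an interior point. We have $y_*\in Y$ and $\Psi(y_*)\ge-\delta/2$. The boundary of $Y$ is covered by three cases.

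- Where $|z|_j=r$ or $\theta\rho=\delta$, (3.7) gives $\Psi\le-A|z|_j^2-\chi(\theta\rho)\le-3\delta/4$.
- Where $y\in\partial V$ or $\tau=0$, (3.8) shows that $\Psi\to-\infty$ uniformly.
- Where $\theta\rho=-\delta$, we have $\Psi<-\delta$ for large $j$. Otherwise there would be such points $y_j$ with $u(y_j)\ge\ell(y_j)-3\delta\eta_j$ for infinitely many $j$. By Lemma 3.2 iii), they would cluster at a point of $E$ with $\rho<0$, which is impossible.

This proves the claim. Let $y_b$ be an interior maximizer and $p_b=D\varphi(y_b)$. For every $a$,
$$\langle p_b-p,a\rangle=\eta_j\big(4A\langle\pi y_b,\pi a\rangle_j+\theta\chi'\langle D\rho(y_b),a\rangle\big),\tag{3.9}$$
where $\chi'$ is evaluated at $\theta\rho(y_b)$. Note that
$$\langle D\rho(y_b),b\rangle=1,\qquad |D\rho(y_b)|\le\Gamma:=1+2\Lambda r.\tag{3.10}$$
Taking $a=b$ in (3.9) gives $\langle p_b,b\rangle>h(b)$, so $p_b\notin K$. Hence there is a unit vector $a_b$, a positive multiple of an element of $T(p_b)$, with $\langle D^2\varphi(y_b)a_b,a_b\rangle\ge0$.

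Put $\alpha=|\pi a_b|_j$ and $\zeta=\theta|\langle D\rho(y_b),a_b\rangle|$. By Lemma 3.2 ii), $|b|_j\le\sqrt n$, so $|a|_j$ and $|\pi a|_j$ differ by at most $\sqrt n$ for unit vectors $a$. Combining ii) with (3.1) and (3.9), we find
$$\alpha\le\sqrt n+\sqrt n\big(1+4Ar\alpha+\tfrac32\zeta\big),\qquad\text{hence}\qquad\alpha\le\sqrt n\,(4+3\zeta).$$
The second order inequality now gives
$$0\le4A\alpha^2+3\Lambda\theta-\frac{\zeta^2}{2\delta}\le128nA+3\Lambda\theta-\zeta^2 .$$
Consequently there is a constant $C$, independent of $b$, $\theta$ and $j$, such that
$$|a_b|_j\le C\sqrt\theta,\qquad 0\le h(a_b)-\langle p,a_b\rangle\le\langle p_b-p,a_b\rangle\le C\eta_j\sqrt\theta.\tag{3.11}$$

*Step 4: cyclic quasimonotonicity.* Choose unit vectors $b_1,\dots,b_k\in\mathcal N$ such that every unit vector of $\mathcal N$ is within $1/(4\Gamma)$ of one of them. Fix $\theta$ so large that
$$\theta/4-4Ar\big(C\sqrt\theta+\sqrt n\big)>C\sqrt\theta .$$
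For large $j$, Step 3 provides pairs $(p_i,a_i)=(p_{b_i},a_{b_i})$, $1\le i\le k$.

By (3.11) and compactness of the sphere, for large $j$ every $a_i$ is within $1/(4\Gamma)$ of a unit vector of $\mathcal N$. Thus for each $i$ there is an $l$ with $|a_i-b_l|\le1/(2\Gamma)$. Apply (3.9) and (3.10) with $b=b_l$ and $a=a_i$. Since $\langle D\rho(y_{b_l}),a_i\rangle\ge\frac12$ and $\chi'\ge\frac12$, we obtain
$$\langle p_l-p,a_i\rangle\ge\eta_j\Big(\frac\theta4-4Ar\big(C\sqrt\theta+\sqrt n\big)\Big)>C\eta_j\sqrt\theta\ge\langle p_i-p,a_i\rangle .$$
So for every $i$ there is an $l$ with $\langle a_i,p_l-p_i\rangle>0$. This contradicts (2.1). □

## 4. Absolute minimizers

We now return to a Hamiltonian satisfying (H) and to the family $(K_t)$ of Proposition 2.1.

**Theorem 4.1.** *Assume (H). For $u\in C(\Omega)$ the following are equivalent:*

*i) $u$ is a solution of $(A_{N^a})$;*

*ii) $u$ compares with $K_t$-cones from above and from below, for every $t>t_0$;*

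*iii) $u$ is an absolute minimizer for $H^a$.*

*These conditions imply that $u$ is an absolute minimizer for $H$. If $H$ has no flat part, they are equivalent to it.*

For the proof we introduce the upper semicontinuous function
$$t_u(x)=\inf\{t>t_0:\ u\text{ is }K_t\text{-Lipschitz near }x\}.$$

**Lemma 4.2.** *Let $u$ compare with $K_t$-cones from above for all $t>t_0$. Then $u$ is locally Lipschitz. If $x\in V\Subset\Omega$ and $t_u(x)\ge t>t_0$, there is a Lipschitz curve $\gamma:[0,1]\to\overline V$ from $x$ to $\partial V$ such that*
$$u(\gamma(\sigma))\ge u(x)+\int_0^\sigma h_t(\dot\gamma)\quad\text{for all }\sigma .$$

*Proof.* Let $B(y,r)\Subset\Omega$, and let $K_s$ contain the ball of center $0$ and radius $\operatorname{osc}_{B(y,r)}u/r$. Comparison on $B(y,r)\setminus\{y\}$ gives $u\le u(y)+h_s(\cdot-y)$ in $B(y,r)$. This proves the first assertion.

For the second, apply Lemma 2.4 to $K_{s_k}$ and $\varepsilon=1/k$, where $t_0<s_k<t$ and $s_k\uparrow t$. We may assume $0\in\operatorname{int}K_{s_1}$, so the paths have bounded lengths. Parametrized on $[0,1]$ with constant speed, they have a uniformly convergent subsequence. The inequality passes to the limit, because $h_{s_k}\to h_t$ uniformly on bounded sets and $\gamma\mapsto\int_0^\sigma h_t(\dot\gamma)$ is lower semicontinuous. □

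*Proof of Theorem 4.1.* If $p\notin K_t$, then $K_t\subseteq S^a(p)$. Hence $N^a$ satisfies (3.1) for $K_t$, and Theorem 3.1 shows that i) implies ii). Conditions ii) and iii) are equivalent by Proposition 2.3 and Lemma 4.2.

Assume ii). Let $u-\varphi$ have a local maximum at $x$, with $p=D\varphi(x)\notin\arg\min H$, and put $t=H^a(p)$. If $u$ is $K_s$-Lipschitz near $x$, then $\varphi(x)-\varphi(x-a)\le h_s(a)$ for small $a$, so $p\in K_s$. Thus $t_u(x)\ge t>t_0$. For small $r$, Lemma 4.2 on $B(x,r)$ gives a unit vector $a_r$ with $u(x+ra_r)\ge u(x)+rh_t(a_r)$. It follows that
$$0\le h_t(a_r)-\langle p,a_r\rangle\le\frac r2\langle D^2\varphi(x)a_r,a_r\rangle+o(r).$$
Since $K_t=S^a(p)$, any cluster point $a$ of $(a_r)$ belongs to $N^a(p)$ and satisfies $\langle D^2\varphi(x)a,a\rangle\ge0$. So $u$ is a subsolution, and by symmetry a supersolution.

The last two assertions follow from the remark after Proposition 2.1. □

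**Corollary 4.3.** *Assume (H).*

*i) If $T$ is cyclically quasimonotone and $T(p)\subseteq N^<(p)$ for all $p$, then every solution of $(A_T)$ is an absolute minimizer for $H$.*

*ii) If $H$ has no flat part, a function that is an absolute minimizer near each point of $\Omega$ is an absolute minimizer in $\Omega$.*

*Proof.* In case i), $T$ satisfies (3.1) for every $S_\lambda$ with $\lambda>\min H$. Apply Theorem 3.1 and Proposition 2.3; local Lipschitz continuity follows as in Lemma 4.2. Assertion ii) holds because Definition 2.5 is local. □

Flat parts destroy the uniqueness of absolute minimizers. Suppose that $H=\lambda$ on a closed ball $B_0$. Then every smooth $u$ with $Du\in B_0$ is an absolute minimizer. Indeed, a better competitor $v$ would have its gradient in some $S_\mu$ with $\mu<\lambda$. Separating $S_\mu$ from $B_0$ shows that $u-v$ would be strictly increasing in a fixed direction, which is incompatible with $u=v$ on the boundary. The next result shows that, for a large class of such Hamiltonians, $(A_{N^a})$ selects exactly one absolute minimizer.

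The *length* of a nested family of compact sets is the supremum of $\sum_id_{\mathcal H}(C_i,C_{i+1})$ over its finite increasing sequences, where $d_{\mathcal H}$ is the Hausdorff distance. Consider the condition

**(L)** the family of nonempty sublevel sets of $H$ is a countable union of families of finite length.

It holds if $H$ takes countably many values. It also holds if $H$ is a nondecreasing function of a coercive convex function, since the sublevel sets of the latter depend in a locally Lipschitz way on the level, above the minimum. We do not claim that (L) is necessary for what follows.

**Theorem 4.4.** *Assume (H). Let $\Omega$ be bounded and $g\in C(\partial\Omega)$.*

*i) There is a solution $u\in C(\overline\Omega)$ of $(A_{N^a})$ with $u=g$ on $\partial\Omega$.*

*ii) If $\arg\min H$ has empty interior and (L) holds, this solution is unique.*

*Proof.* i) We use Perron's method, as was done for absolute minimizers in [9]. First, on open sets not containing $z$, the function $-h_s(z-\cdot)$ compares with all $K_t$-cones from above. Indeed, $-h_s(z-x)-h_t(x-z')$ does not decrease when $x$ moves toward $z$ if $s\ge t$, or toward $z'$ if $s\le t$.

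Let $\mathcal S$ be the set of $v\in C(\overline\Omega)$ that satisfy $v\le g$ on $\partial\Omega$ and compare with $K_t$-cones from above for all $t>t_0$. Put $u=\sup\mathcal S$. Given $z\in\partial\Omega$ and $\varepsilon>0$, for large $s$ we have
$$g(z)-\varepsilon-h_s(z-\cdot)\le g\le g(z)+\varepsilon+h_s(\cdot-z)\quad\text{on }\partial\Omega .$$
The function on the left belongs to $\mathcal S$, and the one on the right majorizes $\mathcal S$. So $u$ is bounded, continuous at boundary points, and equal to $g$ there.

A cone with vertex outside $V$ that majorizes $u$ on $\partial V$ majorizes each member of $\mathcal S$ in $V$, and hence majorizes $u$. As in Lemma 4.2, $u$ is locally Lipschitz. Thus $u\in\mathcal S$.

Suppose that $u\ge C:=c-h_s(z-\cdot)$ on $\partial V$, with $z\notin V$, and that $W=\{x\in V:u(x)<C(x)\}$ is nonempty. Let $\tilde u$ equal $C$ on $W$ and $u$ elsewhere. Let a cone $C'=c'+h_t(\cdot-z')$ majorize $\tilde u$ on $\partial V'$, with $z'\notin V'$. Then $u\le C'$ in $V'$, so the open set $W'=\{x\in V':\tilde u(x)>C'(x)\}$ lies in $W$. We have $C>C'$ in $W'$ and $C=C'$ on $\partial W'$, so $W'$ is empty by the first observation. Hence $\tilde u\in\mathcal S$, contradicting the definition of $u$. By Theorem 4.1, $u$ is a solution.

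ii) Let $u,v$ be solutions with the same boundary values, and suppose that $w=u-v$ has a positive maximum. Fix $0<b<\max w$ and put $V=\{w>b\}\Subset\Omega$. If $t_u=t_v=t_0$ in $V$, then $Du$ and $Dv$ lie a.e. in a hyperplane containing $\arg\min H$. Then $w$ is constant along the segments in $V$ normal to this hyperplane, which is impossible.

For $t>t_0$ define
$$E_t=\partial V\cup\{x\in\overline V:\max(t_u(x),t_v(x))\ge t\},\qquad m(t)=\max_{E_t}w .$$
The sets $E_t$ are compact, and $m$ is nonincreasing and left continuous. We have just seen that $m(t)>b$ for some $t$, while $m(t)=b$ for large $t$. With $d(t,s)=d_{\mathcal H}(K_t,K_s)$, we claim that
$$m(t)-m(s)=o(d(t,s))\quad\text{as }s\downarrow t.\tag{4.1}$$

This is clear if $m(t)=b$. Otherwise $m(t)$ is attained at some $x\in V\cap E_t$. Passing to the pair $(-v,-u)$ and to $H(-\,\cdot)$ if necessary, assume that $t_u(x)\ge t$. Let $\gamma$ be the curve of Lemma 4.2, and let $\sigma_s$ be the first time it meets $E_s$. As $s\downarrow t$, $\sigma_s$ decreases to a limit $\sigma_*$. Almost everywhere, $(v\circ\gamma)'\le h_t(\dot\gamma)$ on $(0,\sigma_*)$ and $(v\circ\gamma)'\le h_s(\dot\gamma)$ on $(\sigma_*,\sigma_s)$. Therefore
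$$m(s)\ge w(\gamma(\sigma_s))\ge m(t)-\operatorname{Lip}(\gamma)\,(\sigma_s-\sigma_*)\,d(t,s).$$
This proves (4.1). In particular $m$ is continuous, and its range is a nontrivial interval.

The family $(K_t)$ inherits (L). Indeed, there are only countably many $\lambda$ with $\operatorname{vol}S^<_\lambda<\operatorname{vol}S_\lambda$. For each of them, a homothety centered in $S^<_\lambda$ gives
$$d_{\mathcal H}(S_{\lambda,\rho},S_{\lambda,\rho'})\le(1-\rho/\rho')\operatorname{diam}S_\lambda\qquad(0<\rho<\rho'),$$
and $S_{\lambda,\rho}$ is constant for large $\rho$.

Let $I\subseteq(t_0,\infty)$ index a subfamily of finite length $l$, and let $\varepsilon>0$. By (4.1), $I$ is the increasing union of the sets
$$I_k=\{t\in I:\ m(t)-m(s)\le\varepsilon\,d(t,s)\text{ for }t<s\le t+1/k\}.$$
Cutting $I_k$ by consecutive intervals of length $1/k$ shows that $m(I_k)$ has outer measure at most $\varepsilon l$. The same bound then holds for $m(I)$, which is therefore a null set. Hence the whole range of $m$ is a null set, a contradiction. Thus $u\le v$, and by symmetry $u=v$. □
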